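# Sharper Guarantees and Matching Limits for Stochastic Greedy Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection asks for at most $k$ out of $n$ items that maximize an objective function. Suppose that each greedy step attains only a random fraction of the largest marginal gain, with mean $\mu$. For non-monotone, non-submodular objectives, the known guarantee is $\frac{\mu}{e}\cdot OPT$ minus a loss that is quadratic in $n$. This work raises the coefficient to $\mu e^{-\mu}$, up to a factor $1-\frac1{2\sqrt k}$, and reduces the loss to a constant multiple of the submodularity index. Among guarantees with such a loss, the coefficient is proved optimal for every $\mu\le 1/2$, and within a factor $1.06$ of optimal for every $\mu$.

## 1 Introduction

In subset selection, one maximizes a non-negative set function $f$ over the subsets of size at most $k$ of a ground set of $n$ items. Many objectives, such as those that penalize redundancy, are not monotone. If $f$ is submodular, the random greedy algorithm attains the ratio $1/e$ [Buchbinder *et al.*, 2014], and more elaborate algorithms with exact evaluations of $f$ exceed $0.464$ (see [Chen *et al.*, 2026]).

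In practice, $f$ may be only close to submodular. Zhou and Spanos [2016] measured this additively by an index $\lambda\le0$, and Santiago and Yoshida [2020] measured it multiplicatively. Both analyzed exact random greedy, with guarantees tending to $1/e$ as $f$ approaches submodularity. The greedy step may also be inexact, because of noise or a very large ground set. Goundan and Schulz [2007] studied steps that attain a fixed fraction of the largest gain, and Hassidim and Singer [2017] let the fraction be random with mean $\mu$.

Qian, Yu and Tang [2018] treated the two difficulties together. For non-monotone $f$, their Theorem 2 gives
$$\mathbb E[f(S)]\ge\frac{\mu}{e}\cdot OPT+\mu\Big(\lambda_{\min}+\frac{n(n-1)}2\lambda_{V,2}\Big).\tag{1}$$
We know of no later improvement. This paper improves both the coefficient and the loss, and bounds what any algorithm can achieve. The contributions are:

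- For a non-monotone objective and a size constraint, the POOLED-GREEDY algorithm obtains $\kappa\mu\big(e^{-\mu}OPT+\lambda_{\min}+\frac\mu2\lambda_{V,\lceil k/\mu\rceil}\big)$, where $1-\frac1{2\sqrt k}\le\kappa\le1$ (**Theorem 1**). No term is worse than in Eq. (1), and the coefficient of $OPT$ is strictly larger for all $k$ and all $\mu<1$.
- If the loss is a constant multiple of the index, the coefficient $\mu e^{-\mu}$ is optimal for $\mu\le1/2$ and within a factor $1.06$ of optimal otherwise. Even with exact evaluations, it cannot exceed $0.378$ (**Theorem 2**).
- For a monotone objective and a $p$-system constraint, the ratio $\frac{\alpha^2\mu}{p+\alpha^2\mu}$ of Qian *et al.* improves to $\frac{\alpha\mu}{p+\alpha\mu}$ (**Theorem 3**).

POOLED-GREEDY never evaluates $f$. It uses only the single-item step of Algorithm 3 in [Qian *et al.*, 2018]. Eq. (1) was proved for a step that returns $k$ items at once, and Remark 3 gives the corresponding improvements for that step.

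## 2 Preliminaries

Let $f:2^V\to\mathbb R^+$ with $|V|=n$. We write $f_S(T)=f(S\cup T)-f(S)$ and $a^+=\max\{a,0\}$, and identify $v$ with $\{v\}$. An optimal feasible set is denoted by $S^*$, and $OPT=f(S^*)$.

**Definition 1** (Submodularity Index [Zhou and Spanos, 2016])**.**
$$\lambda_{S,j}=\min_{L\subseteq S,\ |T|\le j,\ T\cap L=\emptyset}\Big(\sum_{v\in T}f_L(v)-f_L(T)\Big),\qquad \lambda_{\min}=\min_{|S|=k-1}\lambda_{S,k}.$$

**Remark 1.** The index vanishes for submodular $f$, and $\lambda_{V,j}\le\lambda_{\min}\le0$ for $j\ge k$. Since $f_{L\cup u}(v)\le f_L(v)-\lambda_{V,2}$ for distinct $u,v\notin L$, telescoping gives $\lambda_{V,j}\ge\binom{\min\{j,n\}}2\lambda_{V,2}$.

As usual for non-monotone objectives, a dummy item $\bot$ with $S\cup\bot=S$ is always available. Let $\mathcal D$ be a distribution on $(0,1]$ with known mean $\mu$ and variance $\sigma^2$.

**Definition 2** (Stochastic Greedy Step)**.** *For $C\subseteq V\setminus S$, a call* SELECT$(S,C)$ *draws a fresh independent $\xi\sim\mathcal D$ and returns an item $v\in C\cup\{\bot\}$ with*
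$$f_S(v)\ge\xi\cdot\max\nolimits_{u\in C\cup\{\bot\}}f_S(u).$$
*The item may be chosen adversarially. Neither $\xi$ nor $f_S(v)$ is revealed.*

## 3 Non-monotone Functions

Random greedy adds one of $k$ good items at random, which limits the damage that any one item can do to $S^*$. Algorithm 1 samples from a pool of $k/\mu$ items instead. Lemmas 1 and 2 show that this costs almost nothing in expected gain, while Lemma 3 shows that the damage accumulates more slowly.

**Algorithm 1** POOLED-GREEDY

**Input:** a budget $k$ and the mean $\mu$
**Output:** a subset of $V$ with at most $k$ items

1. Let $S=\emptyset$, $K=k/\mu$, $N=\lceil K\rceil$, and $c_j=\min\{1,K-j+1\}$ for $1\le j\le N$.
2. Repeat $k$ times:
   - Let $C=V\setminus S$.
   - For $j=1,\dots,N$, let $v_j\leftarrow$ SELECT$(S,C)$ and $C\leftarrow C\setminus v_j$.
   - Draw an index $j$ with probability $c_j/K$, and let $S\leftarrow S\cup v_j$.
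3. Return $S$.

Let $W(S)=\sum_{v\in S^*\setminus S}f_S(v)^+$. Let $\xi_1,\dots,\xi_N$ be the draws in one iteration, and put
$$\Xi=\sum\nolimits_jc_j\xi_j,\qquad \kappa=\mathbb E[\min\{1,\Xi/k\}].$$

**Lemma 1.** *In every iteration, $\sum_jc_jf_S(v_j)\ge\min\{1,\Xi/k\}\cdot W(S)$.*

*Proof.* Let $a\ge0$ be the largest gain available in the last call. The candidate set only shrinks, so $f_S(v_j)\ge\xi_ja$ for all $j$. Hence
$$f_S(v_j)=\min\{f_S(v_j),a\}+(f_S(v_j)-a)^+\ge\xi_ja+(f_S(v_j)-a)^+.$$
Every item with gain above $a$ was returned in a call $j<N$, for which $c_j=1$. With $R=\sum_{v\in V\setminus S}(f_S(v)-a)^+$, it follows that
$$\sum\nolimits_jc_jf_S(v_j)\ge a\Xi+R\ge\min\{1,\Xi/k\}(ka+R).$$
Finally, $ka+R\ge W(S)$ because $|S^*|\le k$. □

**Lemma 2.** *We have $\kappa\ge1-\frac{\sigma}{2\sqrt{\mu k}}\ge1-\frac1{2\sqrt k}$. If $\mu<1$, then also $\kappa>e^{\mu-1}$.*

*Proof.* Since $\sum_jc_j=K$, we have $\mathbb E[\Xi]=k$ and $\mathrm{Var}(\Xi)\le K\sigma^2$. Thus $1-\kappa=\mathbb E|\Xi-k|/(2k)\le\sigma\sqrt K/(2k)$. Together with $\sigma^2\le\mu$, this gives the first claim.

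For the second, split the indices into consecutive blocks of size $k$, the last possibly shorter. Let $P_l$ be the sum of $c_j\xi_j/k$ over block $l$. The $P_l\in[0,1]$ are independent, with $\mathbb E[P_1]=\mu$ and $\sum_l\mathbb E[P_l]=1$. As $\min\{1,\sum_lP_l\}\ge1-\prod_l(1-P_l)$, we get
$$\kappa\ge1-(1-\mu)e^{\mu-1}>e^{\mu-1},$$
where the last inequality is $e^{1-\mu}>2-\mu$. □

The next lemma allows the list to be built in any way. Its bound on $f(S_i\cup S^*)$ adapts the one-step argument of [Santiago and Yoshida, 2020, Lemma 2.3].

**Lemma 3.** *Let $K\ge k$ be real, with $N$ and $c_j$ defined from $K$ as in Algorithm 1, and let $\theta\in(0,1]$. Suppose that each of $k$ iterations forms a list $v_1,\dots,v_N$ in which only $\bot$ may repeat, and then adds $v_j$ with probability $c_j/K$. Suppose also that $\mathbb E[\sum_jc_jf_S(v_j)]\ge\theta W(S)$, conditionally on the earlier iterations. Then the output satisfies*
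$$\mathbb E[f(S)]\ge\frac{\theta k}K\Big(e^{-k/K}OPT+\lambda_{\min}+\frac k{2K}\lambda_{V,N}\Big).$$

*Proof.* Let $S_i$ be the set after $i$ iterations, $a_i=\mathbb E[f(S_i\cup S^*)]$ and $h_i=\mathbb E[f(S_i)]$. Condition on $S_i$ and on the next list, and put $L=S_i\cup S^*$. For any set $U$ of at most $N$ items, Definition 1 and $f\ge0$ give
$$\sum\nolimits_{v\in U}f_L(v)\ge f_L(U)+\lambda_{V,N}\ge-f(L)+\lambda_{V,N}.$$
The sum $\sum_jc_jf_L(v_j)$ is a convex combination of two such sums, over the first $N-1$ and the first $N$ entries. Hence $a_{i+1}\ge(1-\frac1K)a_i+\frac1K\lambda_{V,N}$, and by induction
$$a_i\ge\Big(1-\frac1K\Big)^iOPT+\frac iK\lambda_{V,N}.$$

For $i<k$, Definition 1 also gives $W(S_i)\ge f(S_i\cup S^*)-f(S_i)+\lambda_{\min}$. Using $\theta h_i\le h_i$, we obtain
$$h_{i+1}\ge\Big(1-\frac1K\Big)h_i+\frac\theta K(a_i+\lambda_{\min}).$$
Unrolling this recursion, with $h_0\ge0$ and both indices non-positive, yields
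$$h_k\ge\frac\theta K\sum_{i=0}^{k-1}\Big(\Big(1-\frac1K\Big)^{k-1}OPT+\lambda_{\min}+\frac iK\lambda_{V,N}\Big).$$
For $k\ge2$ we have $(1-\frac1K)^{k-1}\ge e^{-(k-1)/(K-1)}\ge e^{-k/K}$, and for $k=1$ the factor is $1$. □

**Theorem 1.** *For subset selection with a non-negative objective function and a size constraint,* POOLED-GREEDY *finds a set $S$ with $|S|\le k$ and*
$$\mathbb E[f(S)]\ge\kappa\mu\Big(e^{-\mu}\cdot OPT+\lambda_{\min}+\frac\mu2\lambda_{V,\lceil k/\mu\rceil}\Big).$$

*Proof.* By Lemma 1, Lemma 3 applies with $K=k/\mu$ and $\theta=\kappa$. □

**Remark 2.** By Lemma 2, $\kappa=1$ when $\xi$ is constant, and $\kappa\mu e^{-\mu}>\mu/e$ whenever $\mu<1$. The improvement factor tends to $e^{1-\mu}$ as $k\to\infty$. The proof of Eq. (1) contains a sharper coefficient with limit $\frac{\mu}{1-\mu}(e^{-\mu}-e^{-1})$, which is also strictly below $\mu e^{-\mu}$. By Remark 1, the loss in Theorem 1 never exceeds that in Eq. (1).

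**Remark 3.** The step behind Eq. (1) returns up to $k$ items whose total gain is at least $\xi$ times the best possible total. Lemma 3 with $K=k$ and $\theta=\mu$ shows that the algorithm of Qian *et al.*, unchanged, achieves $\frac\mu eOPT+\mu(\lambda_{\min}+\frac12\lambda_{V,k})$.

If this batch step accepts a candidate set, the coefficient also improves for small $\mu$. Calls on singletons discard all items of negative gain and keep all items of positive gain. Then extract $h$ disjoint batches, padded with $\bot$. If the batches so far have total gain $G$, the next has expected gain at least $\mu(W(S)-G)$. So Lemma 3 applies with $K=hk$ and $\theta=1-(1-\mu)^h$. For $h=\lceil\mu^{-1/2}\rceil$, the coefficient is $(1-O(\sqrt\mu))\mu$.

## 4 Limits of Approximation

This section bounds the coefficient of every algorithm. The hard instance has two classes of items. The small class is needed for a high value but hides a few harmful items. The large class hides the rest of the optimum among items about $\mu$ times as good.

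We use the symmetry gap method [Vondrák, 2013]. A similar two-class layout appears in [Oveis Gharan and Vondrák, 2011], and Chen *et al.* [2026] hide groups of unequal size through a first-order condition. Those constructions are submodular, whereas ours is a soft minimum of submodular pieces.

The value that an algorithm can observe on the small class is described by a function $g$. Its tangent at $r$ is denoted by $\ell_r(s)=g(r)+g'(r)(s-r)$.

**Definition 3** (Profile)**.** *A profile $(g,\nu,\beta)$ consists of $\nu,\beta\in[0,1)$ and a continuous concave function $g$ on $[0,1]$, differentiable on $(0,1]$, such that:*

1. *$g(0)=g(1)=\nu$, $g$ is affine on $[0,\nu]$, and $g(s)+\beta s^2$ is concave on $[\nu,1]$;*
2. *$\ell_r(0)\ge r$ for all $r\in(0,1]$;*
3. *$\ell_r(0)+(1-r)(\beta+\ell_r(1)/r)\ge1$ for all $r\in(0,1]$.*

Concavity gives $\ell_r\ge g\ge\nu$ on $[0,1]$. Condition 3 follows from condition 2 whenever $\beta+\ell_r(1)\ge1$.

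**Lemma 4.** *For each $\nu\in[\frac12,1)$ there is a profile with $\max g=e^{\nu-1}$. There is also a profile with $\nu=0$ and $\max g<0.378$.*

*Proof.* For the first claim, take $\beta=\frac12$ and $g(s)=s(\nu-\ln s)$ on $[\nu,1]$, continued to $[0,\nu]$ by its tangent at $\nu$. Then $g''\le-1$ on $[\nu,1]$, $\ell_r(0)=\max\{r,\nu\}$, and $\beta+\ell_r(1)\ge1$. The maximum $e^{\nu-1}$ is attained at $s=e^{\nu-1}$.

For the second claim, take $\beta=\frac67$ and
$$g(s)=\begin{cases}s\big(\frac{95}{168}-\ln\frac{12s}7\big),&s\le\frac7{12},\\[2pt] \frac{193}{168}(1-s)-\frac67(1-s)^2,&s\ge\frac7{12}.\end{cases}$$
At $\frac7{12}$, both pieces have value $\frac{95}{288}$ and slope $-\frac{73}{168}$. Both satisfy $g''\le-2\beta$, so condition 1 holds.

For $r\le\frac7{12}$, we have $\ell_r(0)=r$ and $\ell_r(1)\ge\beta(1-r)^2>\frac17$, which gives conditions 2 and 3. For $r=1-b\ge\frac7{12}$, we have $\ell_r(0)=r+\frac67(b-\frac5{12})^2$ and $\ell_r(1)=\frac67b^2$. Multiplied by $168r$, condition 3 becomes $288b^2-169b+25\ge0$, which holds because the discriminant is negative. Finally, $\max g=\frac7{12}e^{-73/168}<0.378$. □

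Fix a profile. We work with points $(y,s,t)\in[0,1]^3$, where adding items will increase $y$ and decrease $s$ and $t$. Accordingly, call a direction $d$ *forward* if $d_y\ge0$ and $d_s,d_t\le0$. For $r\in(0,1]$, define
$$w_r=\min\{1,\beta+\ell_r(1)/r\},\qquad M_r=(w_r-\ell_r(1)/r)^+,$$
$$F_r(y,s,t)=\ell_r(s)+(t-r)\big[(w_r-rM_r)y+M_r(r-s)\big].$$

**Lemma 5.** *Each $F_r$ is concave along forward directions and satisfies*
$$F_r(1,0,1)\ge1,\qquad F_r(0,s,s)\ge g(s),\qquad F_r(y,s,t)\ge\nu(1-y).$$

*Proof.* Write $w,M,\ell$ without the subscript, and note that $0\le M\le\min\{\beta,w\}$. The second derivative along a forward $d$ is $2d_t[(w-rM)d_y-Md_s]\le0$. Conditions 2 and 3 give $F_r(1,0,1)=\ell(0)+(1-r)w\ge1$.

Next, $F_r(0,s,s)=\ell(s)-M(s-r)^2$, which is at least $g(s)$ if $M=0$. If $M>0$, then $\nu\le\ell(1)<r$, so condition 1 and $M\le\beta$ give the inequality on $[\nu,1]$. At $s=0$, since $rw\le\ell(0)$,
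$$\ell(0)-Mr^2=\ell(0)-r^2w+r\ell(1)\ge(1-r)\ell(0)+r\ell(1)=g(r)\ge g(0).$$
The inequality extends to $[0,\nu]$, because there its left side is concave and $g$ is affine.

Finally, $F_r-\nu(1-y)$ is affine in each variable, so it suffices to check the corners of the cube.

- If $y=0$ and $s=t$, then $F_r\ge g(s)=\nu$.
- If $y=0$ and $s\ne t$, then $F_r=\ell(s)+Mr(1-r)\ge\nu$.
- If $y=t=1$, then $F_r\ge F_r(0,s,1)\ge0$.
- If $y=1$ and $t=0$, the two values are $\ell(0)-rw\ge0$ and $\ell(1)-r(w-M)\ge0$. □

A smooth function $P$ on the cube has *defect at most $a$* if $P(z+d)\le P(z)+\nabla P(z)\cdot d+a$ whenever $d$ is forward and $z,z+d$ lie in the cube.

**Lemma 6.** *For every $\eta\in(0,1)$ and every sufficiently small $\delta>0$, there are smooth functions $G(s)$ and $P(y,s,t)$, each of defect at most $109\eta$, such that:*

1. *$g\le G\le g+\eta$, $P\ge\nu(1-y)$ and $P(1,0,1)\ge1$;*
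2. *$P(y,s,t)=G(s)$ whenever $y^2+(t-s)^2\le\delta^2$.*

*Proof.* Let $\hat F_r=F_r+\eta(s-r)^2$. With $r$ ranging over $\{\frac1q,\frac2q,\dots,1\}$, define
$$\Psi=-\tau\ln\Big(\frac1q\sum\nolimits_re^{-\hat F_r/\tau}\Big),\qquad G(s)=\Psi(0,s,s).$$
Then $\min_r\hat F_r\le\Psi\le\min_r\hat F_r+\tau\ln q$, so $\Psi$ inherits the three inequalities of Lemma 5. The soft minimum is concave and non-decreasing in its arguments, and each $\hat F_r-\eta s^2$ is concave along forward directions. Hence so is $\Psi-\eta s^2$, and both $\Psi$ and $G$ have defect at most $\eta$.

For a grid point $r\in[s,s+\frac1q]$, we have $F_r(0,s,s)\le\ell_r(s)\le g(r)+|g'(1)|/q$. By uniform continuity of $g$, we can choose $q$ large and then $\tau>0$ small so that $G\le g+\eta^3$.

At a point $(0,s,s)$, let $\pi_r$ be probabilities proportional to $e^{-\hat F_r/\tau}$. Then
$$g(s)+\eta^3\ge\Psi=\sum_r\pi_r\hat F_r+\tau\sum_r\pi_r\ln(q\pi_r)\ge g(s)+\eta\sum_r\pi_r(s-r)^2,$$
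where the last inequality uses Lemma 5 and the non-negativity of relative entropy. Thus $\sum_r\pi_r|s-r|\le\eta$. At this point, $|\partial_y\hat F_r|$ and $|\partial_t\hat F_r|$ are at most $|s-r|$. Since $\nabla\Psi=\sum_r\pi_r\nabla\hat F_r$, we get $|\partial_y\Psi|,|\partial_t\Psi|\le\eta$.

Let $D=\Psi-G$ and $\varrho=\sqrt{y^2+(t-s)^2}$. Where $\varrho=0$, we have $D=0$ and $\partial_sD=-\partial_tD$, so $\|\nabla D\|_\infty\le\eta$. For small $\delta\le\frac12$, continuity gives $\|\nabla D\|_\infty\le2\eta$ on $\{\varrho\le2\delta\}$, and hence $|D|\le8\eta\delta$ there.

Fix a smooth $\omega$ with $\omega=0$ on $(-\infty,1]$, $\omega=1$ on $[2,\infty)$ and $0\le\omega'\le2$. Define $P=G+\omega(\varrho/\delta)D$. Pointwise, $P$ is a convex combination of $G$ and $\Psi$, and it equals $\Psi$ at $(1,0,1)$. Both claims follow.

It remains to bound the defect of $P$. Each partial derivative of $\Psi-P=(1-\omega(\varrho/\delta))D$ has absolute value at most $2\eta+\frac2\delta\cdot8\eta\delta=18\eta$. Since $\|d\|_1\le3$, the defect of $P$ is at most $\eta+2\cdot3\cdot18\eta=109\eta$. □

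The theorem below also permits exact evaluations on a small fraction of the items. Some restriction is necessary, since evaluating all items would simulate an exact greedy step. Define
$$\rho(\mu)=\begin{cases}\mu e^{-\mu},&\mu\le1/2,\\ \min\{e^{-1/2}-\frac12e^{-\mu},\ 0.378\},&\mu>1/2.\end{cases}$$

**Theorem 2.** *Fix $\mu\in(0,1]$ and $\epsilon\in(0,1)$, and let $\mathcal D$ be the point mass at $\mu$. Let $k$ be sufficiently large and $n\ge k^2$. Consider a randomized algorithm that outputs at most $k$ items after at most $2^{k^{1/3}}$ queries. Each query is an arbitrary call to* SELECT *or an exact evaluation of $f$, and the evaluated sets together contain at most $n/k^2$ distinct items. Then there are a non-negative $f$ with $OPT\ge1$ and a valid implementation of* SELECT *such that*
$$\lambda_{V,\lceil k/\mu\rceil}\ge-\epsilon\cdot OPT\qquad\text{and}\qquad\mathbb E[f(S)]\le(\rho(\mu)+\epsilon)\cdot OPT.$$
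*With $0.378$ in place of $\rho(\mu)$, the evaluated sets may be arbitrary.*

*Proof.* Take any profile with $\nu=0$ or $\mu<1$. We prove the bound $\max g-\nu e^{-\mu}+\epsilon$, allowing arbitrary evaluations when $\nu=0$. The theorem then follows from Lemma 4 with $\nu=1-\mu$, $\nu=\frac12$ or $\nu=0$.

Apply Lemma 6 with $\eta=\epsilon/110$ and $\delta\le\eta$. If $\nu>0$, also require $2\delta\le(1-\mu)\eta$. All $o(1)$ terms refer to $k\to\infty$ with these choices fixed, uniformly in $n\ge k^2$.

*The instance.* Split $V$ into $B$ and $X$ with $|B|=\lceil k^{2/3}\rceil$, and let $m=k-|B|$. Choose uniformly at random $Q\subseteq B$ of size $\lceil\sqrt k\rceil$ and $Y\subseteq X$ of size $m$. For $S\subseteq V$, put
$$y=\frac{|S\cap Y|}m,\quad s=\frac{|B\setminus S|}{|B|},\quad t=\frac{|Q\setminus S|}{|Q|},\quad x=\frac{|S\cap X|}{|X|},\quad u=\frac{|S\cap X|}m.$$
Define $f=\Gamma+\phi$, where
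$$\Gamma=\omega(8x/\delta)\,G(s)+\big(1-\omega(8x/\delta)\big)P(y,s,t),\qquad \phi=\eta u-\nu e^{-\mu(u-y)}(1-y).$$
Since $\Gamma\ge\nu(1-y)$ and $u\ge y$, we have $f\ge0$. The feasible set $Y\cup(B\setminus Q)$ has value $P(1,o(1),1)+\eta$, so $OPT\ge1$ for large $k$.

*The index.* The marginal gains of $\phi$ are zero on $B$. On $Y$ and on $X\setminus Y$, they are $1/m$ times
$$\eta+\nu e^{-\mu(u-y)}\qquad\text{and}\qquad\eta+\nu e^{-\mu(u-y)}(1-y)\,m(1-e^{-\mu/m}),\tag{2}$$
respectively. These do not increase as $S$ grows, so $\phi$ is submodular.

Now take disjoint $L,T$ with $|T|\le\lceil k/\mu\rceil$, and let $z=(y,s,t,x)$ be the point of $L$. Adding $v\in T$ moves $z$ by a vector $d_v$, where $\max_v\|d_v\|_1=o(1)$ and $\sum_v\|d_v\|_1\le4$. Let $d=\sum_vd_v$. As $\Gamma$ is a fixed smooth function on $[0,1]^4$, Taylor's theorem gives
$$\sum\nolimits_{v\in T}\big(\Gamma(z+d_v)-\Gamma(z)\big)=\nabla\Gamma(z)\cdot d+o(1).$$
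The $x$-component of $d$ is $o(1)$, and its other components form a forward direction. For fixed $x$, $\Gamma$ has defect at most $109\eta$. Hence $\Gamma(z+d)-\Gamma(z)\le\nabla\Gamma(z)\cdot d+109\eta+o(1)$. Therefore $\lambda_{V,\lceil k/\mu\rceil}\ge-110\eta\ge-\epsilon\cdot OPT$.

*Typical sets.* Call $S$ typical if $|y-x|\le\delta/8$ and $|t-s|\le\delta/8$. Hoeffding's inequality [1963] says that the mean of $j$ values in $[0,1]$, sampled without replacement, deviates from its expectation by more than $a$ with probability at most $2e^{-2ja^2}$. So a fixed set is atypical with probability at most $4e^{-\delta^2\sqrt k/32}$.

If $S$ is typical, then $S$ and every $S\cup v$ satisfy $|y-x|,|t-s|\le\delta/4$. For each of these sets, either $x\ge\delta/4$ or $y^2+(t-s)^2\le\delta^2$. In both cases $\Gamma=G(s)$.

*The step.* Let $S$ be typical and $Z=e^{-\mu u}$. We have $Zx=\frac m{|X|}ue^{-\mu u}=o(1)$, so $Zy\le\delta/4$. Using $1\le e^{\mu y}\le1+2y$ and $\mu-\frac1m\le m(1-e^{-\mu/m})\le1$ in Eq. (2), we find that every $v\in X\setminus S$ satisfies
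$$\eta+\mu\nu Z-\delta\le mf_S(v)\le\eta+\nu Z+\delta.$$
Give each $v\in X\setminus S$ the score $\mu(\eta+\nu Z+\delta)/m$ if $\nu>0$, and $\eta/m$ if $\nu=0$. By the choice of $\delta$, this score lies in $[\mu f_S(v),f_S(v)]$. Give each $v\in B\setminus S$ the score $G(s-1/|B|)-G(s)$, which equals $f_S(v)$, and give $\bot$ the score $0$.

Let SELECT return a candidate $v^*$ of highest score, breaking ties in a fixed order. This is valid, because for every candidate $v$,
$$f_S(v^*)\ge\mathrm{score}(v^*)\ge\max\{0,\mathrm{score}(v)\}\ge\mu f_S(v).$$
The scores do not depend on $(Q,Y)$. On atypical sets, let SELECT return an exact maximizer.

*The run.* Fix the algorithm's random bits. Consider the reference run in which every call is answered by scores and every evaluation by $G(s)+\eta u-\nu Z$. This run does not depend on $(Q,Y)$.

By a union bound, all its queried sets and its output are typical with probability $1-o(1)$. If $\nu>0$, the evaluated sets also avoid $Y$, except with probability at most $\frac n{k^2}\cdot\frac m{|X|}\le\frac2k$. On these events every reference answer is the true answer, so the true run coincides with the reference run. Its output then has $u\le1+o(1)$ and $y\le\delta$, so
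$$f(S)\le\max g-\nu e^{-\mu}+4\eta.$$
On the remaining event, $f(S)\le OPT$. Thus $\mathbb E[f(S)/OPT]\le\max g-\nu e^{-\mu}+\epsilon$ on average over $(Q,Y)$, and hence for some fixed $(Q,Y)$. □

**Remark 4.** Suppose that an algorithm in this model guarantees $c\cdot OPT+C\lambda_{V,\lceil k/\mu\rceil}$ for all $\mathcal D$ with mean $\mu$, where $c$ and $C$ depend only on $\mu$. Letting $\epsilon\to0$ gives $c\le\rho(\mu)$. So for $\mu\le\frac12$, Theorem 1 attains the optimal coefficient as $k\to\infty$.

For larger $\mu$, we have $\rho(\mu)<1.06\mu e^{-\mu}$. On $[0.5,0.78]$, this holds because the convex function $e^{\mu-1/2}-\frac12-1.06\mu$ is negative at both ends. On $[0.78,1]$, it holds because $1.06\mu e^{-\mu}>0.378$.

**Remark 5.** The hard functions are not exactly submodular. For $\mu<1$, the same proof with $\Gamma\equiv G\equiv1$ and $\nu=1$ gives a monotone submodular $f$ and the bound $1-e^{-\mu}$. Even for submodular objectives, therefore, $\mu e^{-\mu}$ is within a factor $1+O(\mu)$ of optimal.

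## 5 General Constraints

We add a shorter improvement for monotone $f$ with $f(\emptyset)=0$. Let $\alpha\in(0,1]$ satisfy $f_S(v)\ge\alpha f_T(v)$ for all $S\subseteq T$ and $v\notin T$. A $p$-system is a non-empty down-closed family $\mathcal I$ in which the maximal independent subsets of any set differ in size by a factor of at most $p$.

STOCHASTIC-GENERAL-GREEDY [Qian *et al.*, 2018] starts from $S_0=\emptyset$. While $U_i=\{v\notin S_i:S_i\cup v\in\mathcal I\}$ is non-empty, it adds an item of $U_i$ with gain at least $\xi_im_i$, where $m_i=\max_{v\in U_i}f_{S_i}(v)$ and $\xi_i\sim\mathcal D$ is fresh. The earlier analysis loses a factor $\alpha$ twice. Applying the classical charging argument [Fisher *et al.*, 1978] to running minima loses it once.

**Theorem 3.** *For a monotone objective function and a $p$-system constraint,* STOCHASTIC-GENERAL-GREEDY *satisfies $\mathbb E[f(S)]\ge\frac{\alpha\mu}{p+\alpha\mu}\cdot OPT$.*

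*Proof.* Let $S=S_l$ be the output. Put $b_i=\min_{j\le i}m_j$ for $i<l$, and $b_l=0$. For $o\in S^*\setminus S$, let $i(o)$ be the last index with $o\in U_i$. The sets $U_i$ decrease, so $\alpha f_T(o)\le b_{i(o)}$ for every $T\supseteq S$.

The set $O_j=\{o:i(o)<j\}$ is independent, and $S_j$ is a maximal independent subset of $S_j\cup O_j$. Hence $|O_j|\le pj$. Adding the items of $S^*\setminus S$ to $S$ one at a time gives
$$\alpha(OPT-f(S))\le\sum_ob_{i(o)}=\sum_{j=1}^l(b_{j-1}-b_j)|O_j|\le p\sum_{i<l}b_i\le p\sum_{i<l}m_i.$$
Both $m_i$ and the event $i<l$ are determined before $\xi_i$ is drawn, so $\mathbb E[f(S)]\ge\mu\,\mathbb E[\sum_{i<l}m_i]$. Taking expectations above and rearranging proves the theorem. □

**Remark 6.** For exact steps, this recovers the ratios $\frac\alpha{1+\alpha}$ for one matroid [Gatmiry and Gomez-Rodriguez, 2018] and $\frac\alpha{p+\alpha}$ for $p$ matroids [Nong *et al.*, 2019].

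## 6 Application of the Approximation Guarantee

Removing the factor $n^2$ matters for objectives that reward balance. Let
$$f(S)=f_0(S)+\psi\Big(\frac1k\sum\nolimits_{v\in S}\boldsymbol x_v\Big).$$
Here $f_0$ is non-negative and submodular, such as a cut function, and the feature vectors $\boldsymbol x_v\ge0$ have norm at most $1$. The function $\psi$ is non-negative and concave on the non-negative orthant, with a $1$-Lipschitz gradient.

**Lemma 7.** *For this objective, $\lambda_{V,j}\ge-j/(2k^2)$.*

*Proof.* By smoothness, the gain of $v$ in $\psi$ at a point $z$ is at least $\nabla\psi(z)\cdot\boldsymbol x_v/k-1/(2k^2)$. By concavity, the joint gain of $T$ is at most $\sum_{v\in T}\nabla\psi(z)\cdot\boldsymbol x_v/k$. The term $f_0$ contributes non-negatively in Definition 1. □

The loss in Theorem 1 is thus at most $\mu/k$ for every $n$. For comparison, let $\boldsymbol x_v$ indicate which of two groups contains $v$, and take $\psi(z)=-\ln\frac{e^{-z_1}+e^{-z_2}}2$. If $f_0$ is additive on some pair of items from different groups, then $\lambda_{V,2}\le-(\frac14-o(1))/k^2$. The loss in Eq. (1) is then of order $\mu n^2/k^2$.

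## 7 Conclusion

Sampling from a pool of $k/\mu$ approximately greedy items gives the coefficient $\mu e^{-\mu}$ for non-monotone subset selection as $k\to\infty$, with a loss proportional to the submodularity index. This is optimal for $\mu\le1/2$. For $\mu>1/2$, the optimal coefficient lies between $\mu e^{-\mu}$ and $1.06\mu e^{-\mu}$, and its exact value remains open.

## References

[Buchbinder *et al.*, 2014] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.

[Chen *et al.*, 2026] S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. *arXiv:2612.50790*.

[Fisher *et al.*, 1978] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions – II. *Polyhedral Combinatorics*, 1978.

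[Gatmiry and Gomez-Rodriguez, 2018] K. Gatmiry and M. Gomez-Rodriguez. Non-submodular function maximization subject to a matroid constraint, with applications. *arXiv:1811.07863*.

[Goundan and Schulz, 2007] P. R. Goundan and A. S. Schulz. Revisiting the greedy approach to submodular set function maximization. *Optimization Online*, 2007.

[Hassidim and Singer, 2017] A. Hassidim and Y. Singer. Robust guarantees of stochastic greedy algorithms. In *ICML*, 2017.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

[Nong *et al.*, 2019] Q. Nong, T. Sun, S. Gong, Q. Fang, D. Du, and X. Shao. Maximize a monotone function with a generic submodularity ratio. In *AAIM*, 2019.

[Oveis Gharan and Vondrák, 2011] S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. In *SODA*, 2011.

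[Qian *et al.*, 2018] C. Qian, Y. Yu, and K. Tang. Approximation guarantees of stochastic greedy algorithms for subset selection. In *IJCAI*, pages 1478–1484, 2018.

[Santiago and Yoshida, 2020] R. Santiago and Y. Yoshida. Weakly submodular function maximization using local submodularity ratio. *arXiv:2004.14650*.

[Vondrák, 2013] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1), 2013.

[Zhou and Spanos, 2016] Y. Zhou and C. Spanos. Causal meets submodular: Subset selection with directed information. In *NIPS*, 2016.
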